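\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\mR{\mathbb{R}}
\def\mZ{\mathbb{Z}}
\def\mE{\mathbb{E}}
\def\mP{\mathbb{P}}
\def\mF{\mathbb{F}}
\def\cI{\mathcal{I}}
\def\cH{\mathcal{H}}
\def\cB{\mathcal{B}}
\def\cV{\mathcal{V}}
\def\one{\mathbf{1}}

\begin{document}
\title{Density and singularity of the push-sum limit\\ under transmission failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When messages are lost without notice, the push-sum algorithm returns a random convex combination of the initial measurements. We ask whether the coefficients of this combination have a joint density, assuming that all nodes transmit equally often and all messages have the same failure probability $p\in(0,1)$. For each $p$ we prove that a density exists on every connected regular graph of sufficiently large degree, whatever its size. The same holds for undirected graphs with large and comparable degrees, and for sufficiently strong balanced directed expanders. This follows from a smoothness estimate, valid for large degree, whose scale is independent of the number of nodes. In contrast, the distribution is singular if the degrees are at most $d$ and $1-p\le c/\log^2(2d)$. Both types of distribution therefore occur on a single network as $p$ varies.
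\end{abstract}

\section{Introduction}

The push-sum algorithm \cite{KDG} is a basic tool for averaging over a network with one-way communication. Each node holds a value and a weight and repeatedly hands a fraction of both to a neighbor. The two totals are conserved, so the local ratios converge to the average. A lost message breaks this conservation. It can be repaired with running sums \cite{VHD}, provided that the nodes can tell their neighbors apart.

Gerencs\'er and Hendrickx \cite{GH} studied the algorithm without any repair. They proved that the nodes agree in the limit on $\sum_i\tau_ix_i(0)$, where $\tau$ is a random point of the simplex. They described its distribution $\mu$ by an invariance relation, and used this to bound the error for two nodes. Their Figure~1 shows an intricate simulated ``density'' of $\mu$ for three nodes. Later work related the speed of convergence to Lyapunov exponents \cite{GG,GS}. To our knowledge it has remained unknown whether $\mu$ has a density at all, on any network.

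The difficulty is that all the randomness is discrete. Each step applies one of finitely many matrices, and these contract volume on the simplex on average. Thus $\mu$ is a Furstenberg measure of a finitely supported random walk, and such measures were once conjectured to be singular, on the flag space, in all cases \cite{KL}. Absolutely continuous examples were constructed in \cite{BPS,Bo,BQ,Le}. On the projective line, Kittle \cite{Ki} gave a criterion in terms of entropy and separation of the matrix products, and the recent preprint \cite{Bary} develops this approach up to the natural entropy threshold. For random diffeomorphisms there are criteria under uniform assumptions on the derivatives \cite{BLOR,BEFR}. In our problem the matrices are prescribed, they need not be close to rotations or have algebraic entries, and the dimension is arbitrarily large.

We obtain three results. Theorem~\ref{thm:density} states that $\mu$ has a density on a wide class of networks of large degree. A density alone says nothing about the scale at which it becomes visible, and that scale could shrink as the network grows. Theorem~\ref{thm:uniform} shows that, up to an error that vanishes for large degree, a typical coefficient has a smooth distribution at a fixed relative scale, even when the ratios of all the other coefficients are known exactly. Theorem~\ref{thm:singular} shows that $\mu$ is singular on every network once failures are frequent enough.

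The proof of the first two results measures the information that the state carries about the last step. The total is at most the rate of volume contraction, an inequality of Furstenberg--Ledrappier type \cite{Led}. For large degree, we show that almost all of this allowance is already used at a fixed resolution. Two neighbors with close values must then have almost the same effect at all finer resolutions. By an uncertainty principle, a fast oscillation of the distribution in the coordinate of one node forces faster oscillations at most of its neighbors, which cannot happen at many nodes at once.

Several ingredients are borrowed. We use the tree approximation of directed polymers \cite{DS}, an entropy inequality of Kaimanovich and Vershik \cite{KV}, Hochman's idea that repeated convolution fills every scale at which there is some randomness \cite{Ho}, and the averaged entropies used by Varj\'u \cite{Va}. The last step uses a large sieve inequality, as in \cite{DL}. The principle that high frequencies cannot be almost invariant under transversal shears goes back to Margulis \cite{Ma}, and a related principle underlies \cite{DD}.

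Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states the results. Section~\ref{sec:tools} draws general consequences from the invariance relation. Sections~\ref{sec:regular} and~\ref{sec:singular} contain the proofs of regularity and singularity, and Section~\ref{sec:conclusions} lists what remains open.

\section{The push-sum algorithm}
\label{sec:model}

\begin{definition}
A \emph{system} consists of an irreducible stochastic $n\times n$ matrix $Q$ with zero diagonal, an influence ratio $\alpha\in(0,1)$ and a failure probability $p\in(0,1)$. We write
$$\beta=1-\alpha,\qquad \kappa=\alpha/\beta,\qquad q=1-p.$$
Node $i$ starts with a measurement $x_i(0)\in\mR$ and weight $w_i(0)=1$. Each step uses a fresh triple $(I,J,\chi)$. The sender $I$ is uniform, the receiver $J$ has law $Q(I,\cdot)$, and $\chi$ is an independent Bernoulli variable of mean $q$. The update is
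$$x_I(t+1)=\beta x_I(t),\qquad x_J(t+1)=x_J(t)+\chi\alpha x_I(t),$$
and likewise for $w$.
\end{definition}

The standard choice is $\alpha=1/2$. The transpose $g$ of the update matrix changes only one coordinate:
$$(gy)_I=\beta y_I+\chi\alpha y_J .$$
It acts on the simplex $\Sigma=\{y\ge0:|y|=1\}$ by $g\cdot y=gy/|gy|$, where $|y|=\sum_iy_i$. If $g_1,g_2,\dots$ correspond to the successive steps, then
$$x_k(t)/w_k(t)=\langle g_1\cdots g_t\cdot e_k,\;x(0)\rangle .$$
Some finite product of these matrices is strictly positive, and it occurs infinitely often. By Birkhoff's contraction theorem, the nested sets $g_1\cdots g_t\cdot\Sigma$ shrink almost surely to a point $\tau$ with positive coordinates; see also \cite{GH,GG}. The final value is $x^*=\langle\tau,x(0)\rangle$. The law $\mu$ of $\tau$ satisfies the invariance relation of \cite{GH},
\begin{equation}\label{eq:inv}
\mu=\mE\, g\mu ,
\end{equation}
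where $g\mu$ denotes the image measure. The Markov chain $y\mapsto g\cdot y$ converges in law to $\mu$ from every initial distribution, so $\mu$ is the only probability measure satisfying \eqref{eq:inv}.

\section{Results}
\label{sec:results}

\subsection{Networks of large degree}

\begin{definition}
Let $0<a,\varepsilon\le1/4$, and let $\omega$ be the stationary distribution of $Q$. A system is \emph{$(a,\varepsilon)$-admissible} if $\alpha,p\in[a,1-a]$, all entries of $Q$ are at most $\varepsilon$, and one of the following holds:
\begin{itemize}
\item[(U)] $Q$ is reversible and $a\le n\omega_i\le1/a$ for all $i$;
\item[(E)] $Q$ is doubly stochastic and $Q-\one\one^\top/n$ has spectral norm at most $\varepsilon$.
\end{itemize}
\end{definition}

Case (U), with $\varepsilon=1/d$, covers the uniform choice of a neighbor on any connected undirected graph with degrees between $d$ and $d/a$. No expansion is required there. Case (E) covers balanced directed expanders, in which no edge needs to have a reverse.

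\begin{theorem}\label{thm:density}
For every $a$ there is an $\varepsilon>0$ such that, for every $(a,\varepsilon)$-admissible system, $\mu$ is absolutely continuous with respect to Lebesgue measure on $\Sigma$. In particular, $x^*$ has a density unless all initial measurements are equal.
\end{theorem}

We deduce this from an estimate that is uniform in $n$. Let $\Delta_i^s$ multiply coordinate $i$ by $e^s$ and renormalize. We use the total variation norm, in which mutually singular probability measures are at distance $2$.

\begin{theorem}\label{thm:uniform}
For every $a$ and $\eta>0$ there are $\varepsilon,s_0>0$ such that every $(a,\varepsilon)$-admissible system satisfies
\begin{equation}\label{eq:uniform}
\frac1n\sum_{i=1}^n\|\Delta_i^s\mu-\mu\|\le\eta\qquad\text{for all }|s|\le s_0 .
\end{equation}
\end{theorem}

The map $\Delta_i^s$ preserves the ratios of the other coefficients. So \eqref{eq:uniform} concerns the conditional distribution of one coefficient given these ratios, and not only its marginal.

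\subsection{Frequent failures}

\begin{theorem}\label{thm:singular}
For every $a$ there is a $c>0$ with the following property. Suppose that $\alpha\in[a,1-a]$ and that each row and each column of $Q$ has at most $d$ nonzero entries. If $1-p\le c/\log^2(2d)$, then $\mu$ is singular.
\end{theorem}

\begin{corollary}
Let $\alpha=1/2$. For every $a$ there is a $d_0$ such that, on every connected $d$-regular graph with $d\ge d_0$ and uniformly chosen directed edges, $\mu$ has a density for $a\le p\le1-a$ and is singular for $1-c/\log^2(2d)\le p<1$. Here $c>0$ is an absolute constant.
\end{corollary}

Theorems~\ref{thm:density} and~\ref{thm:uniform} are proved with compactness arguments and give no explicit value of $\varepsilon$ or $d_0$.

\section{Consequences of the invariance relation}
\label{sec:tools}

We write $H$ for Shannon entropy, $\cI$ for mutual information and $D$ for relative entropy. Constants $C$ depend only on $a$. We will twice use the following fact.
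\begin{itemize}
\item[(F)] If real random variables $X,X'$ have the same law and $(X'-X)^-$ is integrable, then $X'-X$ is integrable with mean zero.
\end{itemize}
To see this, truncate both variables at $\pm M$. The difference of the truncations has mean zero, and its positive and negative parts increase to those of $X'-X$.

\subsection{Volume contraction}

Let $y\sim\mu$ be independent of $g$, and put $u_i=\log y_i$. The matrix $g$ adds $\log\beta+\ell$ to $u_I$, where
$$\ell=\log(1+\kappa\chi y_J/y_I)\ge0 .$$
The Jacobian of $y\mapsto g\cdot y$ is $\beta|gy|^{-n}$. The mean rate of volume contraction is therefore
$$\Lambda=n\lambda-\log\beta,\qquad\text{where }\lambda=\mE\log|gy|$$
is the top Lyapunov exponent. Define also $\phi(s)=\beta^s+q\alpha^s-1$.

\begin{lemma}\label{lm:basic}
We have $\mE[\ell\mid I=i]=\Lambda$ for every $i$, and
\begin{equation}\label{eq:upper}
\Lambda\le-\log\beta+\phi(s)/s\qquad(0<s\le1).
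\end{equation}
All differences $u_j-u_i$ are integrable. For admissible systems, $\Lambda\le C$ and
\begin{equation}\label{eq:grad}
\mE|u_J-u_I|\le C .
\end{equation}
\end{lemma}

\begin{proof}
The $i$th coordinates of $y$ and $g\cdot y$ have the same law. Their logarithms differ by $\one_{I=i}(\log\beta+\ell)-\log|gy|$, which is bounded below. Now (F) gives the first assertion.

Let $N(y)=\sum_i\omega_iy_i^s$. Subadditivity of $z\mapsto z^s$ and $\omega Q=\omega$ give $\mE N(gy)\le(1+\phi(s)/n)N(y)$ for each fixed $y\ge 0$. Since $|y|^s\le N(y)/\min_i\omega_i$, Jensen's inequality yields
$$st\lambda=\mE\log|g_t\cdots g_1y|^s\le t\phi(s)/n+O(1)\qquad(t\to\infty).$$
This proves \eqref{eq:upper}, and $s=1$ gives $\Lambda\le-\log\beta$.

Next, $\ell\ge\chi(u_J-u_I+\log\kappa)^+$ implies $\mE[(u_J-u_I)^+\mid I]\le\Lambda/q+|\log\kappa|$. By irreducibility all differences are integrable. If $I$ is drawn from $\omega$, then $u_J-u_I$ has mean zero, so its mean absolute value is twice the mean of its positive part. For admissible systems $\omega$ is comparable to the uniform law, and \eqref{eq:grad} follows.
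\end{proof}

\subsection{Information about the last step}

For a law $\nu$ on $\Sigma$ and $y\sim\nu$ independent of $g$, let
$$h(\nu)=\cI(g;g\cdot y)=\mE\, D(g\nu\,\|\,\nu'),\qquad\text{where }\nu'=\mE\, g\nu .$$
Let $\nu_0$ be the uniform law on $\Sigma$ and $\nu_{t+1}=\mE\, g\nu_t$. Each $\nu_t$ has a bounded density, and $\nu_t\to\mu$ weakly.

\begin{lemma}\label{lm:info}
We have $h(\mu)\le\liminf_th(\nu_t)\le\Lambda$. If $\mu$ is absolutely continuous, then $h(\mu)=\Lambda$.
\end{lemma}

\begin{proof}
The first inequality is the lower semicontinuity of relative entropy. The differential entropy of $\nu_{t+1}$ exceeds that of $\nu_t$ by
$$h(\nu_t)+\mE\int\log(\beta|gy|^{-n})\,d\nu_t(y).$$
The second term tends to $-\Lambda$. Differential entropy on $\Sigma$ is bounded above, which gives the second inequality.

If $\mu$ has density $f$, then
$$\log\frac{d(g\mu)}{d\mu}(g\cdot y)=\log f(y)-\log f(g\cdot y)-\log(\beta|gy|^{-n}).$$
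The left side is integrable with mean $h(\mu)$, and the last term is bounded. Apply (F).
\end{proof}

\subsection{A zero--one law}

\begin{lemma}\label{lm:zeroone}
The measure $\mu$ is either absolutely continuous or singular. It is absolutely continuous if, for some $i$ and $s_0>0$, it is not singular with respect to $s_0^{-1}\int_0^{s_0}\Delta_i^s\mu\,ds$.
\end{lemma}

\begin{proof}
The absolutely continuous and singular parts of $\mu$ both satisfy \eqref{eq:inv}. By uniqueness one of them vanishes.

Let $\tilde\mu$ be the law on $\mR^n$ of $\tau$ times an independent lognormal factor. By \eqref{eq:inv}, $g\tilde\mu\ll\tilde\mu$ for every possible $g$, acting linearly. Call a finite measure \emph{$v$-continuous} if its translates by $tv$ converge to it in norm as $t\to0$. This property is preserved by sums and norm limits. It is also preserved by multiplication with a compactly supported continuous function, hence with any integrable function. So there is a set $E_v$, unique up to $\tilde\mu$-null sets, such that a finite measure $\sigma\ll\tilde\mu$ is $v$-continuous exactly when it is carried by $E_v$.

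Up to null sets, $E_v\cap E_w\subset E_{bv+cw}$ for all scalars $b,c$. Also $g^{-1}E_{gv}=E_v$, because $\sigma$ is $v$-continuous if and only if $g\sigma$ is $gv$-continuous. For the same reason $E_v$ is invariant under each positive scalar, so by Fubini's theorem we may take it to be a cone.

Let $\mF=\mathbb{Q}(\alpha)$ and $\cV(y)=\{v\in\mF^n:y\in E_v\}$. Almost surely $\cV(y)$ is a subspace of $\mF^n$ and $\cV(g\cdot y)=g\cV(y)$. There are only countably many subspaces, and their probabilities $P(W)=\mu(\cV=W)$ satisfy $P(W)=\mE P(g^{-1}W)$.

Suppose that some proper nonzero subspace has positive probability. The finitely many proper nonzero subspaces of maximal probability are then permuted by every $g$. Let $W$ be one of them. Each element of the group generated by the matrices $g$ has a positive power fixing $W$. Failures multiply single coordinates by $\beta$, so $W$ is spanned by coordinate vectors. The group also contains $\mathrm{Id}+\kappa e_ie_j^\top$ whenever $Q_{ij}>0$, so $e_j\in W$ implies $e_i\in W$ for such pairs. This contradicts irreducibility. Hence almost surely $\cV$ is $\{0\}$ or $\mF^n$.

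An average of $\tilde\mu$ over dilations of coordinate $i$ by $e^s$, $0\le s\le s_0$, is $e_i$-continuous. Under the hypothesis of the lemma it has a common part with $\tilde\mu$, so $\tilde\mu(E_{e_i})>0$. The restriction of $\tilde\mu$ to $E_{e_i}$ is then continuous in every coordinate direction. It is the norm limit of its mollifications, so it is absolutely continuous. Thus $\mu$ is not singular.
\end{proof}

\subsection{Restoring the scale}

To change one coordinate without renormalizing the others, we use the slab
$$\Omega=\{y\in(0,\infty)^n:\ 1\le y_n<e\}.$$
We lift a law on the open simplex to $\Omega$ by rescaling the point so that $u_n=\log y_n$ is uniform on $[0,1)$ and independent of the direction. A matrix $g$ acts linearly on $\Omega$ if $I\ne n$. If $I=n$, we return to $\Omega$ by multiplying with an integer power of $e$. The uniform law modulo $1$ is translation invariant, so lifting commutes with every $g$. It preserves \eqref{eq:inv} and the value of $h$. Under a lifted law, the logarithm of any positive linear combination of coordinates is uniform modulo $1$.

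In Section~\ref{sec:regular} we identify laws with their lifts. For $\delta\in\{1,\frac12,\frac14,\dots\}$, the \emph{$\delta$-cell} of $z>0$ is determined by $[z]_\delta=\lfloor\delta^{-1}\log z\rfloor$. We apply this coordinatewise to vectors. For $y\sim\mu$ put
$$h_\delta=\cI(g;[gy]_\delta),\qquad \cH(\delta)=\frac1n\sum_{i<n}H([y_i]_\delta\mid y_{-i}),$$
where $y_{-i}$ lists the coordinates other than $i$. Note that $h_\delta$ increases as $\delta$ decreases. By Lemma~\ref{lm:basic}, $H([y]_\delta)$ is finite. For admissible systems $\cH(1)\le C$, by \eqref{eq:grad} and the bound $H(X)\le C+\mE|X|$ for integer variables.

\section{Proof of regularity for large degree}
\label{sec:regular}

In the first three subsections we consider a sequence of $(a,\varepsilon)$-admissible systems with $a$ fixed and $\varepsilon\to0$. Then $n\ge1/\varepsilon\to\infty$. All assertions are made along a suitable subsequence. In particular, we assume that $\alpha$ and $p$ converge, and limiting objects use the limiting parameters.

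It is convenient to let each node be the sender at the times of a Poisson process of rate one. Let $y(t)$ evolve by the corresponding linear maps $g$, starting from $y(0)\sim\mu$. Its direction is stationary. Hence, for $f\ge0$,
\begin{equation}\label{eq:intensity}
\mE\sum_{\text{updates of $i$ in }[0,T]}f(\ell)=T\,\mE[f(\ell)\mid I=i],
\end{equation}
and the same holds for functions of $y_J/y_I$.

The value $y_i(T)$ is found by a \emph{backward exploration}. Start with a particle of weight $1$ at $i$ and go back in time. When the node of a particle is updated, its weight $w$ becomes $\beta w$. If $\chi=1$, a new particle of weight $\alpha w$ appears at the receiver. With $w_x$ and $X_x$ denoting the weight and node of particle $x$ at time $0$,
\begin{equation}\label{eq:tree}
y_i(T)=\sum_xw_x\,y_{X_x}(0).
\end{equation}
Each new node is drawn from a row of $Q$, so it equals any previously specified node with probability at most $\varepsilon$. For fixed $T$ the number of draws is tight. Thus, with probability $1-o(1)$, no node is used twice and the exploration agrees with the \emph{ideal tree}, in which all particles behave independently.

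\subsection{Uniform integrability}

\begin{lemma}\label{lm:ui}
The variables $\ell$ are uniformly integrable along the sequence.
\end{lemma}

\begin{proof}
We may draw $I$ from $\omega$, which is comparable to the uniform law. By Lemma~\ref{lm:basic} we still have $\mE\ell=\Lambda$. By \eqref{eq:grad}, $u_J-u_I$ converges in law to an integrable variable. This limit is symmetric. In case (U) this follows from reversibility, and in case (E) the characteristic function has imaginary part at most $\varepsilon$ in absolute value. Let $\ell_\infty$ be the limit in law of $\ell$. It suffices to prove $\mE\ell_\infty\ge\limsup\Lambda$.

Explore from $(I,T)$ and put $Z_T(s)=\sum_xw_x^s$ in the ideal tree. Let $\ell_1,\dots,\ell_N$ belong to the updates of $I$. By \eqref{eq:tree} and Jensen's inequality, with probability $1-o(1)$,
$$N\log\beta+\sum_{k=1}^N\ell_k\ \ge\ \log Z_T(1)+\sum_x\frac{w_x}{Z_T(1)}\big(u_{X_x}(0)-u_I(0)\big).$$
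Condition on the genealogy and the weights, which take countably many values. Each difference on the right is then a sum of increments along ancestral edges, and each increment has the law of $u_J-u_I$. Pass to a joint limit in law. In the limit the inequality holds almost surely and the increments have conditional mean zero. The last sum is integrable because the number of particles has finite mean. The identity \eqref{eq:intensity} passes to the limit for bounded continuous $f$, and then holds for $f(\ell)=\ell$ by monotone convergence. Therefore
\begin{equation}\label{eq:treebound}
\mE\ell_\infty\ge-\log\beta+T^{-1}\mE\log Z_T(1).
\end{equation}

We have $\mE Z_T(s)=e^{T\phi(s)}$. Let $s_*$ minimize $\phi(s)/s$ on $(0,1]$. Since $\phi$ is strictly convex and $\phi(0)>0$, we have $s\phi'(s)<\phi(s)$ for $0<s<s_*$. Biggins' theorem \cite{Bi} states that under this inequality and the condition $\mE Z_1(s)\log^+Z_1(s)<\infty$, the martingale $e^{-T\phi(s)}Z_T(s)$ has a limit that is almost surely positive on survival. Our tree never dies out and has a geometric number of particles at time $1$. Hence $T^{-1}\log Z_T(s)\to\phi(s)$ along integers $T$, for $s<s_*$. Convexity of $\log Z_T(\cdot)$ now gives
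$$\liminf_TT^{-1}\log Z_T(1)\ge\phi(s_*)+(1-s_*)\phi'(s_*)=\phi(s_*)/s_* .$$
Fatou's lemma applies, since $\log Z_T(1)\ge N\log\beta$ and $N/T$ is uniformly integrable. Comparing \eqref{eq:treebound} with \eqref{eq:upper} completes the proof.
\end{proof}

\subsection{The entropy of one coefficient}

Let $J_0$ be a further independent sample of $Q(I,\cdot)$. The normalized values around $I$ have the random distribution
$$\rho=\sum_jQ_{Ij}\,\delta_{y_j/y_{J_0}} .$$
By \eqref{eq:grad}, $\rho$ converges in law to a random probability measure $\rho_\infty$ on $(0,\infty)$. We first show that failures put some randomness into $\rho_\infty$ at most scales.

\begin{lemma}\label{lm:bernoulli}
For every $\eta>0$ there is a $B$ such that, for all large $R$, one can construct a variable
$$V=V_0+\sum_{k=1}^N\chi_kc_k,\qquad c_k\ge0,$$
whose conditional law given $\rho_\infty$ is $\rho_\infty$. Here the $\chi_k$ are independent Bernoulli variables of mean $q$, independent of $(\rho_\infty,V_0,N,(c_k))$, and
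$$\int_0^R\mP\big(|s+\log c_k|>B\text{ for all }k\le N\big)\,ds\le\eta R .$$
\end{lemma}

\begin{proof}
In the finite system, evaluate $\rho$ at time $T$ and let $V=y_J(T)/y_{J_0}(T)$. Its conditional law given $\rho$ is $\rho$. Let the updates of $J$ occur at $t_1>\dots>t_N$, with receivers $j_k$, marks $\chi_k$ and values $\ell_k$ of $\ell$. The displayed representation holds with
$$V_0=\beta^N\frac{y_J(0)}{y_{J_0}(T)},\qquad c_k=\alpha\beta^{k-1}\frac{y_{j_k}(t_k)}{y_{J_0}(T)} .$$
These variables are tight, because $V_0\le V$ and $c_k\le\kappa Vy_{j_k}(t_k)/y_J(t_k-)$.

Recompute $\rho$, $V_0$ and the $c_k$ by the same formulas, with $y(\cdot)$ replaced by the process in which the updates of $J$ are suppressed. The results, together with $N$, are independent of the marks $\chi_k$. The explorations from the points $(j_k,t_k)$, from $(J_0,T)$, and from a fresh neighbor of $I$ at time $T$ all avoid $J$ with probability $1-o(1)$. So $V_0$ and the $c_k$ are unchanged with probability $1-o(1)$, and the change of $\rho$ tends to zero in norm, in probability. Every joint limit therefore has the required independence.

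Put $L_k=\ell_1+\dots+\ell_k$. The definition of $\ell$ gives
\begin{equation}\label{eq:ck}
\chi_kc_k=Ve^{-L_{k-1}}(1-e^{-\ell_k}).
\end{equation}
The law of $J$ is at most $a^{-2}$ times the uniform law, so \eqref{eq:intensity} gives $\mE\sum_kf(\ell_k)\le a^{-2}T\,\mE f(\ell)$. Using \eqref{eq:grad}, choose $B_0$ with $a^{-2}\mP(0<\ell<1/B_0)\le\eta a/16$, and take $T=4B_0R/a$. For large $R$, outside an event of probability $\eta/2$, there are at least $aT/2$ successful updates, and at most $aT/4$ of them have $\ell_k<1/B_0$. In that case $L_N\ge R$.

By Lemma~\ref{lm:ui} and \eqref{eq:grad} there is a $B_1$, independent of $R$, such that $\mP(|\log V|>B_1)\le\eta/4$ and the intervals $[L_{k-1},L_k)$ with $\ell_k\notin[1/B_1,B_1]$ have expected total length at most $\eta R/4$. If $s$ lies in one of the other intervals and $|\log V|\le B_1$, then \eqref{eq:ck} gives
$$|s+\log c_k|\le B:=2B_1+|\log(1-e^{-1/B_1})| .$$
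This proves the estimate for the finite systems. The last condition is closed, so the estimate passes to the limit.
\end{proof}

\begin{lemma}\label{lm:dimension}
For every $\eta>0$ and all large $m$, we have $\liminf\cH(2^{-m})\ge(1-\eta)m\log2$, where the limit is along the sequence of systems.
\end{lemma}

\begin{proof}
For a real variable $X$, or its law, define
\begin{align*}
H(X;r)&=\int_0^1H(\lfloor X/r+z\rfloor)\,dz,\\
F(X;r)&=\int_0^1H\big(\lfloor X/r+2z\rfloor\bigm|\lfloor X/(2r)+z\rfloor\big)\,dz .
\end{align*}
Both are translation invariant and concave in the law, so neither decreases when an independent variable is added. Under weak convergence the first is lower semicontinuous and the second is continuous. The chain rule gives $H(X;2^{-m})\ge\sum_{v=1}^mF(X;2^{-v})$.

\medskip\noindent{\bf Claim 1.} \emph{For all $M\ge1$ and $\delta$, we have $\liminf\cH(\delta)\ge\mE H(\rho_\infty^{*M};\delta)-CM$.}

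Condition on $(I,J_0,y_{-I})$ with $I\ne n$. Let $Y=y_I/(\kappa y_{J_0})$, let $V_1,\dots,V_M$ be independent samples of $\rho$, and let $S$ be their sum. The chain rule and data processing give the inequality of \cite{KV},
$$\cI(S;Y+S)\le\sum_{k=1}^M\cI(V_k;Y+V_1+\dots+V_k)\le M\,\cI(V_1;Y+V_1).$$
Consequently
$$H(S;\delta)\le H(Y+S;\delta)\le H(Y;\delta)+M\,\cI(V_1;Y+V_1).$$
Let $\pi$ and $\pi_j$ be the conditional laws of $y_I$ and $\beta y_I+\alpha y_j$. Up to a known factor, $Y+V_1$ is $\beta y_I+\alpha y_J$, so $\cI(V_1;Y+V_1)\le\sum_jQ_{Ij}D(\pi_j\|\pi)$. The expectation of this sum over $\{I\ne n\}$ is at most $h(\mu)/q\le C$.

Given $[y_I]_\delta$, the variable $Y$ lies in an interval of length at most $2\delta Y$. So the expectation of $H(Y;\delta)$ over $\{I\ne n\}$ is at most $\cH(\delta)+\mE\log(2Y+2)\le\cH(\delta)+C$. Lower semicontinuity proves the claim.

\medskip\noindent{\bf Claim 2.} \emph{For every small $\eta>0$ there is an $M$ such that $\mE H(\rho_\infty^{*M};2^{-m})\ge(1-7\eta)m\log2$ for all large $m$.}

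For a Gaussian $X$, the quantity $F(X;1)$ tends to $\log2$ as the variance grows. By the central limit theorem there are $A$ and $b\in(0,1)$ such that
\begin{equation}\label{eq:clt}
F\Big(\sum_k\chi_kc_k;r\Big)\ge(1-\eta)\log2\quad\text{if }0\le c_k\le br\text{ and }\sum_kc_k^2\ge Ar^2 .
\end{equation}
Indeed, it is enough to consider a subsum with $\sum c_k^2\in[Ar^2,(A+b^2)r^2]$, first choosing $A$ large and then $b$ small.

Take $B$ from Lemma~\ref{lm:bernoulli}, put $s_v=B+1-\log(b2^{-v})$, and use that lemma with $R=s_{m+1}$. Call $v$ \emph{covered} if some $c_k$ lies in $[be^{-2B-2}2^{-v},b2^{-v}]$. This holds as soon as $|s+\log c_k|\le B$ for some $s\in[s_v,s_{v+1})$. For large $m$, the expected number of uncovered $v\le m$ is thus at most $2\eta m$. So the expected number of $v\le m$ with $\mP(v\text{ covered}\mid\rho_\infty)<1/2$ is at most $4\eta m$.

Take $M$ copies of the representation, independent given $\rho_\infty$. If $M$ is large enough, independently of $m$, each remaining $v$ is covered by at least $Ae^{4B+4}/b^2$ copies with conditional probability at least $1-\eta$. Condition on everything except the Bernoulli variables. Concavity and \eqref{eq:clt} give $F(\rho_\infty^{*M};2^{-v})\ge(1-\eta)^2\log2$ for these $v$. Summing over $v$ proves the claim.

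\medskip
Since $M$ does not depend on $m$, the two claims imply the lemma.
\end{proof}

\subsection{Information at a fixed resolution}

\begin{proposition}\label{prp:coarse}
For every $\gamma>0$ there is a $\delta$ such that $h_\delta>\Lambda-\gamma$ eventually along the sequence.
\end{proposition}

\begin{proof}
By Lemma~\ref{lm:ui}, choose a power of two $G\ge4$ such that $\mE\log(1+3e^\ell/G)\le\gamma/4$ along the sequence. Let $\delta=G^{-v}$ with $v\ge1$. By invariance,
$$h_\delta=H([y]_\delta)-H([gy]_\delta\mid g).$$
Fix $g$ with sender $i\ne n$ and receiver $j$. Write $y'=gy$ and $U=([y_i]_{G\delta},[y_{-i}]_\delta)$. Then
$$H([y]_\delta)-H([y']_\delta)\ge H([y_i]_\delta\mid U)-H([y_i']_\delta\mid U).$$
The first term on the right is at least $H([y_i]_\delta\mid y_{-i})-H([y_i]_{G\delta}\mid y_{-i})$.

For the second term, $U$ confines $(u_i,u_j)$ to a $G\delta\times\delta$ rectangle, on which $\ell$ varies by at most $2G\delta$. The partial derivatives of $\log y_i'$ are $e^{-\ell}$ and $1-e^{-\ell}$. So $y_i'$ lies in one of at most $Ge^{2G\delta-\ell}+3$ cells, and
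$$H([y'_i]_\delta\mid U)\le\log G+2G\delta+\mE\big[\log(1+3e^\ell/G)-\ell\bigm| g\big].$$
If the sender is $n$, then $[gy]_\delta$ takes at most two values given $[y]_\delta$, so the entropy difference is at least $-\log2$. Averaging over $g$, we obtain
$$h_\delta\ge\Lambda-\gamma/4+\cH(\delta)-\cH(G\delta)-\log G-2G\delta-(\log G)/n .$$
Now average over $v=1,\dots,m$ and use the monotonicity of $h_\delta$:
$$h_{G^{-m}}\ge\Lambda-\frac\gamma4+\frac{\cH(G^{-m})-\cH(1)-4}{m}-\log G-\frac{\log G}{n}.$$
Lemma~\ref{lm:dimension} with $\eta=\gamma/(4\log G)$ gives the result for large $m$.
\end{proof}

\subsection{Excluding finer oscillations}

We now work with a single system.

\begin{proposition}\label{prp:fine}
For every $a$ and $\eta>0$ there is a $\gamma>0$ with the following property. For every $\delta$ there are $\varepsilon,s_0>0$ such that each $(a,\varepsilon)$-admissible system with $h_\delta>\Lambda-\gamma$ satisfies \eqref{eq:uniform}.
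\end{proposition}

\begin{proof}
Fix a small $\theta>0$, to be determined by $a$ and $\eta$. The other constants are chosen in the order $\gamma,\delta',L,\varepsilon,s_0$, and $\gamma$ will not depend on $\delta$.

We need a reference node $K$ for the local scale. In case (U), draw it from $\frac12(Q(I,\cdot)+Q(J,\cdot))$. In case (E), draw it uniformly and independently. In both cases $\mP(K\in\{I,J\})\le2\varepsilon$, and under $\mu$
\begin{equation}\label{eq:three}
\mE|u_I-u_J|+\mE|u_K-u_J|\le C .
\end{equation}
For (U) this is \eqref{eq:grad}. For (E), every set $S$ of $\sigma n$ nodes satisfies
\begin{equation}\label{eq:mixing}
\mP(I\in S,\ J\notin S)\ge(1-\varepsilon)\sigma(1-\sigma).
\end{equation}
Integrating this over the level sets of $u$ reduces \eqref{eq:three} to \eqref{eq:grad}.

Cell boundaries are $\mu$-null, so Lemma~\ref{lm:info} and lower semicontinuity provide arbitrarily large $t$ such that, for $y\sim\nu:=\nu_t$,
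\begin{equation}\label{eq:gap}
\cI(g;gy)-\cI(g;[gy]_\delta)\le\gamma .
\end{equation}
We will use finitely many tail bounds that follow from \eqref{eq:three} by Markov's inequality. With doubled constants they also hold under $\nu$ when $t$ is large. It suffices to prove \eqref{eq:uniform} for these $\nu$, since the norm is lower semicontinuous under weak convergence. From now on $y\sim\nu$.

Given $(I,y_{-I})$ with $I\ne n$, let $\pi$ and $\pi_j$ be the laws of $y_I$ and $\beta y_I+\alpha y_j$. Draw independent samples $J_1,J_2,\dots$ of $Q(I,\cdot)$. Let $J'$ be the first of them whose value lies in the same $\delta'$-cell as $y_J$. Given $(I,y)$, the node $J'$ has law $Q(I,\cdot)$.

\medskip\noindent{\bf Claim 1.} \emph{The constants can be chosen so that $\mE\,\one_{I\ne n}\|\pi_J-\pi_{J'}\|\le\theta^3$ and $\mP(J'=J)\le\theta$.}

Let $\bar\pi_j$ give each $\delta$-cell the same mass as $\pi_j$. Within the cell, let it follow the conditional law of coordinate $I$ under $\nu_{t+1}$, given the cell and $y_{-I}$. These laws within cells do not depend on $j$. The chain rule for relative entropy and \eqref{eq:gap} give $\mE\,\one_{I\ne n}D(\pi_J\|\bar\pi_J)\le\gamma/q$. By Pinsker's inequality, $\mE\,\one_{I\ne n}\|\pi_J-\bar\pi_J\|\le\sqrt{2\gamma/a}$, and the same holds for $J'$.

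The distance $\|\bar\pi_J-\bar\pi_{J'}\|$ is at most twice the conditional probability that $\beta y_I+\alpha y_J$ and $\beta y_I+\alpha y_{J'}$ lie in different $\delta$-cells. Their logarithms differ by at most $\delta'$, and the first is uniform modulo $1$. Hence
$$\mE\,\one_{I\ne n}\|\pi_J-\pi_{J'}\|\le2\sqrt{2\gamma/a}+4\delta'/\delta .$$
We choose $\gamma$ and $\delta'\le\delta$ to make each term at most $\theta^3/2$.

Given $(I,y)$, a $\delta'$-cell $A$ contributes $\sum_{y_j\in A}Q_{Ij}^2/\sum_{y_j\in A}Q_{Ij}\le\varepsilon$ to the probability of $J'=J$. So for every $z>0$,
$$\mP(J'=J)\le\mP(|u_J-u_I|>z)+\varepsilon(2z/\delta'+2).$$
Taking $z$ large and then $\varepsilon$ small proves the claim. We also require $\varepsilon\le\theta$, so that $1/n\le\theta$.

\medskip
Let $\psi\in L^2(\mR^n)$ be the square root of the density of $\nu$. Take its unitary Fourier transform in any set of coordinates. The squared modulus is a joint probability density for the frequencies $\xi_i$ in that set and the positions $y_i$ outside it. By Plancherel's theorem, the marginal of a group of variables does not depend on which of the other coordinates are transformed. We can therefore speak of the probability of any event that does not involve both $\xi_i$ and $y_i$ for the same $i$. The nodes $I,J,K,J_1,J_2,\dots$ are drawn first, as before. Define
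$$\cB=\{K\notin\{I,J\},\ |\xi_I|\,y_K\ge L\}.$$

\medskip\noindent{\bf Claim 2.} \emph{If $L$ is large enough, then $\mP(\cB,\ |\xi_J|\le|\xi_I|)\le C\theta$.}

The law $\pi_j$ is obtained by translating $\pi$ by $\kappa y_j$ and then scaling by $\beta$. The squared $L^2$ distance between square roots of densities is at most their $L^1$ distance. So Claim 1 and Plancherel's theorem give
\begin{equation}\label{eq:phase}
\mE\,\one_{I\ne n}\big|e^{\mathrm{i}\kappa\xi_I(y_J-y_{J'})}-1\big|^2\le\theta^3 .
\end{equation}
Fix all the random nodes, the frequency $\xi_I\neq0$, and the positions outside $\{I,J\}$. For a $\delta'$-cell $A$, let $z_A$ be the first value $y_{J_k}$ with $J_k\ne J$ that lies in $A$, if there is one. Let $\Theta$ be the union of the sets
$$\{z\in A:\ |e^{\mathrm{i}\kappa\xi_I(z-z_A)}-1|\le\theta\}$$
over the cells of length at least $1/|\xi_I|$ for which $z_A$ exists. The set $\Theta$ does not depend on $y_J$. An interval of length $1/|\xi_I|$ meets at most two of these cells, so it meets $\Theta$ in measure at most $C\theta/|\xi_I|$.

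The cell $A$ containing $y_J$ has length at least $\delta'y_J/2$, and $z_A=y_{J'}$ unless $J'=J$. By \eqref{eq:phase}, Claim 1 and the tail bounds, for large $L$,
\begin{equation}\label{eq:thin}
\mP(\cB,\ y_J\notin\Theta)\le\frac1n+\theta+\mP(J'=J)+\mP\Big(\frac{y_K}{y_J}\ge\frac{L\delta'}{2}\Big)\le4\theta .
\end{equation}

Let $\Pi$ be the projection of $L^2(\mR)$ onto frequencies in $[-|\xi_I|,|\xi_I|]$, and suppose $f=\Pi f$. On each interval $E$ of length $1/|\xi_I|$,
$$\sup_E|f|^2\le|\xi_I|\int_E|f|^2+2\int_E|ff'| .$$
Sum over a partition of $\mR$ and use $\|f'\|_2\le|\xi_I|\,\|f\|_2$. This gives $\int_\Theta|f|^2\le C\theta\|f\|_2^2$. Thus $\one_\Theta\Pi$ and its adjoint have squared norm at most $C\theta$, and every $\zeta\in L^2(\mR)$ satisfies
$$\|\Pi\zeta\|_2^2\le C\theta\|\zeta\|_2^2+2\|\one_{\Theta^c}\zeta\|_2^2 .$$
Apply this to the transform of $\psi$ in coordinate $I$, viewed as a function of $y_J$. The event $\cB$ depends only on the fixed variables. Integrating over it and using \eqref{eq:thin} proves the claim.

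\medskip\noindent{\bf Claim 3.} \emph{We have $\mP(\cB)\le C\theta$.}

In case (U), draw $I$ from $\omega$, which changes probabilities by a bounded factor. The law of $(I,J,K)$ is then symmetric in $I$ and $J$. If $\cB$ holds and $|\xi_J|>|\xi_I|$, then the event of Claim 2 holds with $I$ and $J$ exchanged. So $\cB$ is at most twice as likely as that event.

In case (E), condition on $K$, $y_K$ and all $\xi_i$ with $i\ne K$. Suppose that $k$ of these nodes have $|\xi_i|y_K\ge L$. Let $S$ consist of the $\lfloor k/2\rfloor$ nodes with the largest $|\xi_i|$, and put $\sigma=|S|/n\le1/2$. The conditional probability of $\cB$ is at most $2\sigma+1/n$. The event of Claim 2 contains $\{I\in S,\ J\notin S\cup\{K\}\}$, which has conditional probability at least $\sigma/4-\varepsilon$ by \eqref{eq:mixing}. The claim follows in both cases.

\medskip
To finish, condition on $(I,J,K,y_{-I})$ with $I\ne n$ and $K\notin\{I,J\}$. This excludes an event of probability at most $3\theta$. Put $r=\theta y_K/L$. By Plancherel's theorem and the Cauchy--Schwarz inequality, a translation by at most $r$ changes $\pi$ in norm by at most
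$$2\big(\theta^2+4\,\mP(\cB\mid I,J,K,y_{-I})\big)^{1/2}.$$
Let $\tilde\pi$ be the convolution of $\pi$ with the uniform law on $[0,r]$. By Claim 3, $\|\pi-\tilde\pi\|$ has mean at most $C\sqrt\theta$.

Dilation by $e^s$, $|s|\le1$, changes the uniform law on $[z,z+r]$ by at most $C|s|(1+z/r)$ in norm. Also $\mP(y_I/y_K>e^{1/\theta})\le C\theta$. So if $s_0$ is small enough and $|s|\le s_0$, this dilation changes $\tilde\pi$ by at most $C\theta$ on average, and it changes $\pi$ by at most $C\sqrt\theta$ on average. Projecting to the simplex gives $\frac1n\sum_i\|\Delta_i^s\nu-\nu\|\le C\sqrt\theta$. We choose $\theta$ with $C\sqrt\theta\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
If the theorem fails for some $a$ and $\eta$, there is a sequence of admissible systems with $\varepsilon\to0$ that violate \eqref{eq:uniform} at values $s\to0$. Take $\gamma$ from Proposition~\ref{prp:fine}. Proposition~\ref{prp:coarse} gives a $\delta$ with $h_\delta>\Lambda-\gamma$ along a subsequence. This contradicts Proposition~\ref{prp:fine}.
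\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
Apply Theorem~\ref{thm:uniform} with $\eta=1$ and average over $s\in[0,s_0]$. For some $i$, the measure $s_0^{-1}\int_0^{s_0}\Delta_i^s\mu\,ds$ is at distance at most $1$ from $\mu$. By Lemma~\ref{lm:zeroone}, $\mu$ is absolutely continuous. If $x(0)$ is not constant, then $x^*$ is a nonconstant affine function of $\tau$, so it has a density too.
\end{proof}

\section{Proof of singularity}
\label{sec:singular}

\begin{proof}[Proof of Theorem~\ref{thm:singular}]
By Lemmas~\ref{lm:info} and~\ref{lm:zeroone}, it suffices to show that $h(\mu)<\Lambda$.

\medskip\noindent{\bf Claim 1.} \emph{We have $h(\mu)\le2q\log(2ed/q)$.}

Let $y\sim\mu$ be independent of the steps. The maps are injective, so the chain rule and invariance give
$$t\,h(\mu)=\cI(g_1,\dots,g_t;\ g_t\cdots g_1\cdot y)\le H(g_t\cdots g_1).$$
Say that a failure involves its sender, and a success involves both endpoints. For each node, list in order the steps involving it. These lists determine the product, because steps involving disjoint sets of nodes commute.

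If there are $N$ successes, the lists have $t+N$ entries in total. Of these, $2N$ are successes, each with at most $2d$ possibilities, and the others are failures of the node itself. The number of possible families of lists is therefore at most
$$(t+1)^n\binom{t+N}{2N}(2d)^{2N}\le(t+1)^n(2edt/N)^{2N}.$$
Since $\mE N=qt$, concavity gives $H(g_t\cdots g_1)\le2qt\log(2ed/q)+(n+1)\log(t+1)$. Let $t\to\infty$.

\medskip\noindent{\bf Claim 2.} \emph{There is a $c_1=c_1(a)>0$ such that $\Lambda\ge c_1\sqrt q$ whenever $q\le c_1$.}

Run the push-sum algorithm with Poisson clocks of rate one. The total weight has almost sure exponential growth rate $n\lambda=\Lambda+\log\beta$. We bound it from below by following one portion of weight through independent cycles.

In each cycle, wait at the current node until it transmits successfully. Then choose, among the sender and the receiver, the node that transmits less often in the next $1/q$ time units, and stay there for that period. The portion is multiplied by at least $\alpha\beta^X$, where $X$ counts the transmissions of the occupied nodes during the cycle.

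A cycle has mean length $2/q$. The waiting period contains $1/q$ transmissions on average. The second period contains the minimum of two independent Poisson variables of mean $1/q$. Hence $\mE X\le2/q-c_0/\sqrt q$ for an absolute constant $c_0>0$. The law of large numbers gives
$$\Lambda\ge\frac q2\Big(\frac{c_0}{\sqrt q}\log\frac1\beta-\log\frac1\alpha\Big),$$
which proves the claim.

\medskip
If $q\le c/\log^2(2d)$ and $c$ is small enough, then $q\le c_1$ and $2q\log(2ed/q)<c_1\sqrt q$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have determined the type of the push-sum coefficient distribution in two regimes, for equal transmission rates and a common failure probability. On admissible networks of large degree it has a density, and it is approximately smooth in a typical coordinate at a scale independent of the size of the network. When failures are frequent enough it is singular.

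Several questions remain. We have not shown that the two regimes are separated by a single threshold in $p$. Theorem~\ref{thm:singular} shows that the degree needed for a density grows at least exponentially in $(1-p)^{-1/2}$ as $p\to1$, and a matching bound would require a quantitative proof of Theorem~\ref{thm:density}. For small degree and moderate $p$, including the three-node example of \cite{GH}, the existence of a density is still open. Finally, Lemma~\ref{lm:ui} relies on equal rates and failure probabilities, and we do not know how much heterogeneity the conclusions tolerate.

\begin{thebibliography}{99}

\bibitem{KDG} D. Kempe, A. Dobra and J. Gehrke, Gossip-based computation of aggregate information, \emph{Proc. 44th IEEE FOCS}, 2003.

\bibitem{VHD} N. H. Vaidya, C. N. Hadjicostis and A. D. Dom\'inguez-Garc\'ia, Distributed algorithms for consensus and coordination in the presence of packet-dropping communication links, Part II, arXiv:1109.6392.

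\bibitem{GH} B. Gerencs\'er and J. M. Hendrickx, Push sum with transmission failures, arXiv:1504.08193.

\bibitem{GG} B. Gerencs\'er and L. Gerencs\'er, Tight bounds on the convergence rate of generalized ratio consensus algorithms, arXiv:1901.11374.

\bibitem{GS} B. Gerencs\'er and L. Szemer\'edi, Convergence rate analysis of ratio consensus algorithms with column-allowable matrices, arXiv:2605.28455.

\bibitem{KL} V. A. Kaimanovich and V. Le Prince, Matrix random products with singular harmonic measure, arXiv:0807.1015.

\bibitem{BPS} B. B\'ar\'any, M. Pollicott and K. Simon, Stationary measures for projective transformations: the Blackwell and Furstenberg measures, \emph{J. Stat. Phys.} 148 (2012).

\bibitem{Bo} J. Bourgain, Finitely supported measures on $SL_2(\mR)$ which are absolutely continuous at infinity, in \emph{Geometric Aspects of Functional Analysis}, Springer, 2012.

\bibitem{BQ} Y. Benoist and J.-F. Quint, On the regularity of stationary measures, \emph{Israel J. Math.} 226 (2018).

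\bibitem{Le} F. Lequen, Absolutely continuous Furstenberg measures for finitely-supported random walks, arXiv:2205.11138.

\bibitem{Ki} S. Kittle, Absolutely continuous Furstenberg measures, arXiv:2305.05757.

\bibitem{Bary} \emph{Absolute continuity of Furstenberg measures and barycentric subdivision}, preprint, arXiv:2612.37168.

\bibitem{BLOR} A. Brown, H. Lee, D. Obata and Y. Ruan, Absolute continuity of stationary measures, preprint, 2024.

\bibitem{BEFR} A. Brown, A. Eskin, S. Filip and F. Rodriguez Hertz, Absolute continuity of invariant measures for random diffeomorphisms, arXiv:2610.22654.

\bibitem{Led} F. Ledrappier, Quelques propri\'et\'es des exposants caract\'eristiques, Lecture Notes in Math. 1097, Springer, 1984.

\bibitem{DS} B. Derrida and H. Spohn, Polymers on disordered trees, spin glasses, and traveling waves, \emph{J. Stat. Phys.} 51 (1988).

\bibitem{KV} V. A. Kaimanovich and A. M. Vershik, Random walks on discrete groups: boundary and entropy, \emph{Ann. Probab.} 11 (1983).

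\bibitem{Ho} M. Hochman, On self-similar sets with overlaps and inverse theorems for entropy, \emph{Ann. of Math.} 180 (2014).

\bibitem{Va} P. P. Varj\'u, Absolute continuity of Bernoulli convolutions for algebraic parameters, \emph{J. Amer. Math. Soc.} 32 (2019).

\bibitem{DL} D. L. Donoho and B. F. Logan, Signal recovery and the large sieve, \emph{SIAM J. Appl. Math.} 52 (1992).

\bibitem{Ma} G. A. Margulis, Explicit constructions of expanders, \emph{Problemy Peredachi Informatsii} 9 (1973).

\bibitem{DD} J. DeWitt and D. Dolgopyat, Conservative coexpanding on average diffeomorphisms, arXiv:2503.06855.

\bibitem{Bi} J. D. Biggins, Martingale convergence in the branching random walk, \emph{J. Appl. Probab.} 14 (1977).

\end{thebibliography}

\end{document}
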